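# The value of coding in partial fork-join systems with redundancy and random slowdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ servers that receive a Poisson stream of jobs, each made of $k\le n$ tasks of a common random size with unit mean and finite variance. Replicas experience conditionally independent random slowdowns, and each replica may encode at most $d$ tasks. Thus $d=1$ is plain replication and $d=k$ is full coding. We study the least mean delay over all adaptive policies, which may launch, interrupt and cancel replicas at any time.

First, we let the slowdown distribution depend on the task size. We assume that its mean is bounded and that it gives mass to arbitrarily small and arbitrarily large values, in a mild quantitative sense. At any fixed load below capacity, the optimal delay is $\log^*k-\log^*d+O(1)$, uniformly in $1\le d\le k\le n$. In particular, full coding saves only $\log^*k+O(1)$ over plain replication.

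Second, we find the exact limit for independent exponential slowdowns, when $k\to\infty$ and $k=o(n)$. Let $D$ be the limiting optimal delay with full coding. If $\log^{(m)}k\ll d\ll\log^{(m-1)}k$, the optimal delay converges to $\max\{m,D\}$. The threshold degree for attaining $D$ is the $\lfloor D\rfloor$-fold iterated logarithm of $k$.

## 1. Introduction

Consider a large service system in which each job consists of $k$ tasks and servers suffer random slowdowns. A job must wait for its slowest task, so without redundancy its delay typically grows with $k$. There are two standard remedies.

1. **Coding.** The tasks are encoded into replicas, any $k$ of which complete the job. This is natural for file retrieval and linear computations. It requires each replica to mix many tasks, which may be expensive or impossible.
2. **Speculative replication.** The dispatcher watches which tasks are unfinished and launches more copies of them. This works for any task that can be rerun, but a late copy starts from scratch.

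Both remedies consume server time, so the load limits how much of either can be used. Zubeldia [20] studied the best delay achievable with coding under this constraint. With exponential slowdowns, that delay stays bounded as $k\to\infty$.

Our objective is to determine how much of this performance is due to the code. We bound the **degree** of each replica, meaning the number of tasks it encodes, by a parameter $d$. We then optimize over all policies.

### 1.1. Previous work

In the classical fork-join queue, where $k=n$ and there is no redundancy, the mean delay is of order $\log n$ for exponential-type service times [2, 13].

The closest work is [20], which uses the slowdown model of [7] and corresponds to $d=k$. For exponential slowdowns with mean $1/\mu$ and arrival rate $\lambda n/k$, it proves that as $k\to\infty$ the mean delay is asymptotically at least
$$D(\lambda)=1+\frac1\mu\log\frac{r^*}{r^*-1},\qquad r^*=\frac1\lambda-\frac1\mu .\tag{1.1}$$
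This bound concerns policies that never cancel a running replica before its job ends. That paper also gives a policy whose mean service time tends to $D(\lambda)$ and whose waiting probability vanishes, for $k=O(n^\beta)$ with $\beta<1/5$. It treats size-dependent slowdowns for policies that start all replicas of a job together.

Coding and replication have mostly been compared within restricted classes of policies.

- Lee et al. [10] obtain a speedup of order $\log k$ for coding over uncoded execution, with all replicas launched at once. Duffy and Shneer [5] compare the two approaches in queues with random dispatching.
- Wang, Joshi and Wornell [18] analyze one job whose stragglers are replicated at a single time. With fixed policy parameters, the delay is of order $\log k$ for shifted exponential service times and a power of $k$ for Pareto service times.
- Aktaş and Soljanin [1] also add redundancy at a single time, and find that the advantage of coding grows with $k$.
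- Adaptive replication in queues is studied in [14, 17].

Sparse codes of logarithmic degree, and their analysis through matchings, appear in [19]. Feedback for fountain codes is studied in [3, 9].

Several ideas used below come from elsewhere. The recursion that produces $\log^*$, in which fewer survivors each receive more resources, is familiar from parallel algorithms [8] and load balancing, where there are also matching lower bounds [11]. Our timeouts are the restart rule of [12], and Lemma A.2 is a workload argument in the style of [4]. The repair code in Section 4 is a standard random expander [16], with a role similar to that of the precode in a Raptor code [15].

We are not aware of an earlier determination of the optimal delay under a degree constraint, even of its order of growth for $d=1$.

### 1.2. Our contribution

1. **The optimal delay up to an additive constant.** Under Assumption 2.1, which covers the usual light-tailed and heavy-tailed slowdowns with finite mean, the optimal delay at any fixed load below capacity is
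$$\log^*k-\log^*d+O(1).$$
This holds for all $1\le d\le k\le n$, including $k=n$. The lower bound applies to every adaptive policy. The upper bound comes from a simple rule: when $u$ tasks remain, run about $\sqrt{\varepsilon k/u}$ copies of each.

2. **The exact limit and a sparsity threshold.** For exponential slowdowns, $k\to\infty$ and $k=o(n)$, the optimal delay tends to $\max\{m,D(\lambda)\}$ when $\log^{(m)}k\ll d\ll\log^{(m-1)}k$. The bound (1.1) is attained if $d\gg\log^{(\lfloor D(\lambda)\rfloor)}k$, and it is not attained if $d\ll\log^{(\lfloor D(\lambda)\rfloor)}k$.

### 1.3. Outline of the paper

Section 2 describes the model. Section 3 treats general slowdowns, Section 4 treats exponential slowdowns, and Section 5 concludes. The proofs are in the appendices.

## 2. Modeling assumptions and performance metrics

There are $n$ identical servers, and jobs arrive as a Poisson process of rate $\nu=\lambda n/k$. A job has $k\le n$ tasks of a common size $X>0$. Sizes are i.i.d. across jobs, with $\mathbb E[X]=1$ and $\mathbb E[X^2]<\infty$.

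**Replicas.** Each replica has a *support*, which is a nonempty set of at most $d$ tasks of one job. A replica is *plain* if its support is a single task. A job is complete when its tasks can be matched to distinct finished replicas, with each task in the support of its replica.

For linear codes with generic coefficients, this is exactly the condition for decoding [6, 19]. With $d=k$ and full supports, any $k$ replicas complete the job, as in [20]. Our lower bounds use only two consequences of completion: at least $k$ replicas have finished, and every task lies in the support of a finished replica.

**Service time variability.** A replica requires $X(1+S)$ units of service, where $S\ge0$ is its slowdown. Given $X=x$, the slowdowns of a job's replicas are i.i.d. with distribution function $F_x$. Different jobs are independent.

Let $\tau_0=1$, $\tau_{i+1}=2^{\tau_i}$, and $\log^*y=\min\{i\ge0:\tau_i\ge y\}$. Note that $\log^*y\le y$ for $y\ge0$. We write $\log^{(m)}$ for the $m$-fold iterate of the natural logarithm.

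**Assumption 2.1.**

(i) $c:=1+\sup_x\mathbb E[S\mid X=x]<\infty$.

(ii) There is a measurable integer-valued function $\kappa\ge1$ with $\mathbb E[X\kappa(X)]<\infty$ such that, for all $x$ and all integers $i\ge0$,
$$\mathbb P(S\le2^{-i}\mid X=x)\ge\frac1{\tau_{i+\kappa(x)}},\qquad \mathbb P(S>i\mid X=x)\ge\frac1{\tau_{i+\kappa(x)}}.\tag{2.1}$$

Part (ii) says that $x$ is the least possible service time, that slowdowns are unbounded, and that neither tail is thinner than a tower of exponentials.

**Example 2.1.** If $S$ is independent of $X$, the assumption holds with constant $\kappa$ when $S$ is exponential, Gamma, Weibull or lognormal. It also holds when $1+S$ is Pareto on $[1,\infty)$ with finite mean.

For a size-based example in the spirit of [20], let $F_x$ be Gamma with shape $x$ and mean $1/\mu$. Its density is at least $e^{-1}x\mu^xs^{x-1}e^{-\mu xs}$. Integrating over $[0,2^{-i}]$ and $[i+1,i+2]$ bounds both probabilities in (2.1) below by $\exp(-C(x+1/x)(i+1))$. Hence $\kappa(x)=\lceil x+1/x\rceil+C'$ works, for suitable constants $C,C'$.

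### 2.1. Admissible control policies

A policy decides when to create replicas, what their supports are, and which replica each server works on. It may interrupt, resume or cancel replicas, and may hold jobs at the dispatcher. Any server can process any replica, and each replica uses at most one server at a time.

A policy is **admissible** if it creates finitely many replicas in bounded time intervals, and its decisions depend only on past arrivals, their sizes, past completions and independent randomness. This class is larger than the one in [20]. The policies we construct do cancel running replicas.

### 2.2. Stability and performance metric

Start the system empty, and let $W_j$ be the time from the arrival of job $j$ to its completion. The **mean delay** of a policy is
$$\overline W=\limsup_{J\to\infty}\frac1J\sum_{j=1}^J\mathbb E[W_j].$$
Its infimum over admissible policies is denoted by $W^*(n,k,d)$.

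Restarting a replica whenever its slowdown is seen to exceed $s$ gives an expected service time of $xR_x(s)$, where
$$R_x(s)=\frac{1+\mathbb E[\min(S,s)\mid X=x]}{F_x(s)}.$$
Put $w(x)=\inf_{s\ge0}R_x(s)\in[1,c]$, and define the **capacity** as
$$\lambda^*=1/\mathbb E[Xw(X)].$$
For exponential slowdowns with mean $1/\mu$, this is $1/(1+1/\mu)$.

## 3. General size-based slowdowns

Assumption 2.1 holds throughout this section.

### 3.1. Delay lower bound

**Theorem 3.1.** For all $\lambda>0$ and all $1\le d\le k\le n$,
$$W^*(n,k,d)\ \ge\ \log^*k-\log^*d-\mathbb E[X\kappa(X)]-\frac1\lambda-8 .$$
Moreover, $W^*(n,k,d)=\infty$ if $\lambda>\lambda^*$.

The proof is in Appendix B. Call a task *uncovered* if it lies in the support of no finished replica, and suppose that $k/R$ tasks are uncovered. Over the next period of slightly less than one task size, only replicas that have already consumed server time can finish. The load allows $O(k)$ of these, so a typical uncovered task belongs to $O(dR)$ of them. All of those are slow with probability $e^{-O(dR)}$. Thus $R$ can be exponentiated only once per period.

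### 3.2. Policies that are optimal up to a constant

**Intuition behind the policy.** Sharing all $k$ servers among the remaining tasks would finish a job quickly, but would keep those servers busy throughout. If each of the $u$ remaining tasks has only $\sqrt{\varepsilon k/u}$ copies, the number of busy servers falls geometrically from stage to stage. The number of copies still grows fast enough for the tower recursion.

**Description of the policy.** Fix $\varepsilon\in(0,1/4]$ and suppose $k\ge1/\varepsilon$. Let
$$u_1=\lfloor\varepsilon k\rfloor,\qquad u_j=\lfloor4^{1-j}u_1\rfloor,\qquad g=\min\{d,u_1\}.$$
Under **Square-Root Replication (SRR)**, jobs start in order of arrival, each as soon as $4u_1$ servers are unreserved. Initially all tasks of a job are *pending*. The job goes through stages $0,1,g+1,g+2,\dots$ until none is pending.

- **Stage 0.** Reserve $4u_1$ servers and run one plain replica of each task, each server taking a new task when it becomes free. A task stops being pending when its replica finishes. When at most $u_1$ tasks are pending, cancel the running replicas and move on.
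- **Stage 1.** Keep the reservation. Split the pending tasks into at most $\lceil u_1/g\rceil$ groups of size at most $g$. For each group, launch $2g$ replicas with that group as support. Its tasks stop being pending when $g$ of these finish. When at most $u_{g+1}$ tasks are pending, cancel the running replicas and move on.
- **Stage $j\ge g+1$.** Reduce the reservation to $2^{j+1}u_j$ servers. Launch $2^j$ new plain replicas of every pending task, keeping the older ones. When a replica finishes, its task stops being pending and its other copies are cancelled. Move on when at most $u_{j+1}$ tasks are pending.

Stages may have length zero. The reservation is nonincreasing and always suffices, and the job is complete once no task is pending. Apart from the choice of $\varepsilon$, the policy uses no information about sizes or distributions.

**Main results.**

**Theorem 3.2.** Suppose that $\lambda\,\mathbb E[X(1+S)]<1$. For every sufficiently small $\varepsilon$ there is a constant $C$ such that SRR satisfies
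$$\overline W\le\log^*k-\log^*d+C$$
whenever $n\ge k\ge1/\varepsilon$ and $1\le d\le k$. The second inequality in (2.1) is not needed.

The proof is in Appendix C. Adding timeouts extends the result to every load below capacity.

**Theorem 3.3.** Suppose that $\lambda<\lambda^*$. There is a constant $C$, depending only on $\lambda$ and the law of $(X,S)$, such that for all $1\le d\le k\le n$,
$$\big|W^*(n,k,d)-(\log^*k-\log^*d)\big|\le C .$$

The proof is in Appendix D.

### 3.3. Main takeaways

Plain replication achieves delay $\log^*k+O(1)$, even with Pareto slowdowns and even when $k=n$. The logarithmic and polynomial delays of the policies in [10, 18] therefore reflect their limited use of feedback.

Bounded delay does require coding, but very little of it. It is achievable exactly when $\log^*k-\log^*d$ is bounded, that is, when $d$ is at least some fixed iterate of the logarithm of $k$. The load and the slowdown distribution affect only the additive constant.

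## 4. Independent exponential slowdowns

In this section the slowdowns are exponential with mean $1/\mu$ and independent of $X$, and $\lambda<1/(1+1/\mu)$. Then $r^*>1$ in (1.1). We let $k=k_n$ and $d=d_n\le k_n$ vary with $n$, and write $W_n^*=W^*(n,k_n,d_n)$ and $F(s)=1-e^{-\mu s}$.

### 4.1. Delay lower bound

**Theorem 4.1.** Suppose that $k_n\to\infty$.

(i) We have $\liminf_nW_n^*\ge D(\lambda)$.

(ii) If $m\ge2$ is an integer and $d_n/\log^{(m-1)}k_n\to0$, then $\liminf_nW_n^*\ge m$.

The proof is in Appendix E. Part (i) extends Corollary 3.3 of [20] to our larger class of policies.

### 4.2. Asymptotically optimal policies

**Intuition behind the policy.** A job must collect $k$ finished replicas, which takes time $D(\lambda)$. It must also cover every task, which takes $m$ rounds. Handling these requirements in sequence would add the two times.

To handle them concurrently, we use a block code for the bulk of the work. A few blocks will fail, and we do not know in advance which ones. Meanwhile, a small number of servers prepare replicas that can repair *every* sufficiently small set of tasks.

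**Description of the policy.** Fix an integer $m\ge1$. Choose $r\in(1,r^*)$ and $s>0$ with
$$1<rF(s)<1+\mu(r^*-r).$$
Then $r(1+F(s)/\mu)<1/\lambda$, and $1+s\to D(\lambda)$ as $r\uparrow r^*$. Choose $\varepsilon\in(0,1)$ so small that
$$\omega:=r\Big(1+\frac{F(s)}\mu\Big)+3\varepsilon L<\frac1\lambda,\qquad\text{where } L=\max\{1+s,\ m(1+\varepsilon)\}.\tag{4.1}$$
Put $p=F(\varepsilon)$ and $\Delta=\lfloor\varepsilon d\rfloor$.

An **attempt** lasts $L$ time units, measured in units of the task size. It has three components.

- **Bulk.** Split the tasks into $\lceil k/d\rceil$ groups whose sizes differ by at most one. A group of size $g$ receives $\lfloor rg\rfloor$ replicas with that group as support. These run from time $0$ until at most time $1+s$.
- **Checks.** Take $\Delta$ further partitions of the tasks into $\lceil k/d\rceil$ blocks of size at most $d$, chosen as in Lemma F.1. Each block is the support of one replica, called a *check*, which runs from time $0$ until at most time $1+\varepsilon$. A task is *exposed* if fewer than $p\Delta/2$ of its $\Delta$ checks finish.
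- **Repair.** From time $1+\varepsilon$, run $m-1$ rounds of length $1+\varepsilon$. If $v\ge1$ exposed tasks have no finished plain replica at the start of a round, each receives $\lfloor2\varepsilon k/v\rfloor$ plain replicas for that round.

The attempt is aborted if, at some time $t<1+s$, the number of running bulk replicas reaches $k(r\,\mathbb P(1+S>t)+\varepsilon)$. It *succeeds* if it is not aborted and its own replicas complete the job.

The **Bulk-and-Repair** policy makes independent attempts until one succeeds. Jobs of similar size are launched at evenly spaced times, and very large jobs use a separate small pool of servers. Appendix F specifies this schedule.

**Main results.**

**Theorem 4.2.** Suppose that $k_n\to\infty$, $k_n/n\to0$ and $d_n/\log^{(m)}k_n\to\infty$, for an integer $m\ge1$. Then
$$\limsup_nW_n^*\le\max\{m,D(\lambda)\}.$$

The proof is in Appendix F. Theorems 4.1 and 4.2 immediately give the following.

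**Corollary 4.3.** Suppose that $k_n\to\infty$ and $k_n/n\to0$.

(i) If $d_n/\log^{(m)}k_n\to\infty$, and either $m=1$ or $d_n/\log^{(m-1)}k_n\to0$, then
$$\lim_nW_n^*=\max\Big\{m,\ 1+\frac1\mu\log\frac{r^*}{r^*-1}\Big\}.$$

(ii) Let $m_0=\lfloor D(\lambda)\rfloor$. If $d_n/\log^{(m_0)}k_n\to\infty$, then $W_n^*\to D(\lambda)$. If $d_n/\log^{(m_0)}k_n\to0$, then $\liminf_nW_n^*\ge m_0+1>D(\lambda)$.

### 4.3. Main takeaways

Between the thresholds, the limiting delay is set either by the load or by the degree, and the two costs do not add.

Heavier loads allow sparser codes, because they leave more time for feedback. For example, take $\mu=1$. At $\lambda=0.25$ we have $D\approx1.41$, and the threshold degree is $\log k$. At $\lambda=0.45$ we have $D\approx2.70$, and the threshold degree is $\log\log k$.

## 5. Conclusions and future work

We determined the optimal delay under a degree constraint up to an additive constant for a broad class of slowdowns. For exponential slowdowns and $k=o(n)$, we found its exact limit between the thresholds. Several questions remain open.

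1. We have not found the limit in the critical windows $d\asymp\log^{(m)}k$, or exact limits when $k$ is proportional to $n$.
2. Since $\log^*k$ grows so slowly, the additive constant dominates at practical scales. We have not optimized it or determined its behavior as $\lambda\uparrow\lambda^*$.
3. We assumed that feedback and cancellation are instantaneous, and that policies see completions but not partial progress. Other information structures may lead to different laws.

## Appendix A. Convenient notation and two general lemmas

For the lower bounds, fix a job with tasks of size $x$. Condition on all arrival times and sizes, on the slowdowns of other jobs, and on the randomness of the policy. Measure time from the job's arrival, in units of $x$.

The job's replicas then have i.i.d. requirements $T_\ell=1+S_\ell$. Let $W$ be its delay, $A(t)$ the total service its replicas have received by time $t$, and $U(t)$ the number of uncovered tasks at time $t$.

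Changing the requirement of an unfinished replica to any other value above its received service does not change the past. This has three consequences.

- **(P1)** Given the history up to time $t$, the requirements of the unfinished replicas are independent. Each is distributed as $T$ conditioned to exceed the service that replica has received.
- **(P2)** Fix $H$. Let $\xi_\ell$ be the service that replica $\ell$ would receive by time $H$ if $T_\ell$ exceeded $H$. Then $\xi_\ell$ is independent of $T_\ell$. By time $H$ the replica receives $\min(T_\ell,\xi_\ell)$, and it has finished if and only if $T_\ell\le\xi_\ell$.
- **(P3)** A slowdown may be sampled at the moment its replica has received one unit of service. Listed in that order, the slowdowns form an initial segment of an i.i.d. sequence.

**Lemma A.1.** Fix $H<\infty$ and $y\ge0$. If every job of size $x$ satisfies $\mathbb E[W+yA(H)/k]\ge\varphi(x)$ in the units above, then
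$$\overline W\ge\mathbb E[X\varphi(X)]-y/\lambda .$$

*Proof.* Return to the original time units. Let $a_j$ be the arrival time of job $j$, and $A_j$ the service it receives during $[a_j,a_j+HX_j]$. Then
$$\sum_{j\le J}A_j\le n\Big(a_J+H\max_{j\le J}X_j\Big).$$
The right side has expectation $Jk/\lambda+o(J)$, since $\mathbb E[X]<\infty$. Now average the inequalities $\mathbb E[W_j+yA_j/k]\ge\mathbb E[X\varphi(X)]$ over $j\le J$. ∎

The next lemma controls waiting times under our policies.

**Lemma A.2.** Jobs arrive at $N$ servers as a Poisson process of rate $\nu$. They start in order of arrival, each as soon as $b\le N$ servers are unreserved. At time $t$ after its start, job $j$ reserves $b_j(t)\le b$ servers. The profiles $b_j(\cdot)$ are nonincreasing, i.i.d., and independent of the arrivals. Put
$$M_0=\mathbb E\int_0^\infty b_1(t)\,dt,\qquad M_1=\mathbb E\int_0^\infty t\,b_1(t)\,dt .$$
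If $\nu M_0<N-b+1$, the long-run mean waiting time is at most
$$\frac{\nu M_1}{N-b+1-\nu M_0}.$$

*Proof.* Let $Q_j$ be the waiting time of job $j$, and let $G_i(t)=\int_t^\infty b_i(u)\,du$. While job $j$ waits, earlier jobs reserve at least $N-b+1$ servers. Hence
$$(N-b+1)Q_j\le\sum_{i<j}G_i\big((a_j-a_i-Q_i)^+\big).$$
In particular, $\mathbb E[Q_j]<\infty$.

The variable $Q_i$ is independent of $b_i(\cdot)$, and both are independent of the Poisson process $(a_j-a_i)_{j>i}$. Therefore
$$\mathbb E\sum_{j>i}G_i\big((a_j-a_i-Q_i)^+\big)=\nu\big(M_0\,\mathbb E[Q_i]+M_1\big).$$
Sum the first inequality over $j\le J$, take expectations, and rearrange. ∎

## Appendix B. Proof of Theorem 3.1

### B.1. One round

**Lemma B.1.** Let $t\ge0$, $\eta\in(0,1)$, $B,R\ge1$, and $0<\theta\le\mathbb P(T>t+1-\eta)$. Put $R'=(8/\theta)^{2dBR/\eta}$. Then
$$\mathbb P\big(U(t)\ge k/R,\ \ A(t)\le Bk,\ \ U(t+1-\eta)<k/R'\big)\le e^{-k/(4R')}.$$

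*Proof.* Condition on a history up to time $t$ with $U(t)\ge k/R$ and $A(t)\le Bk$. Call a replica *old* if, at time $t$, it is unfinished and has received at least $\eta$ units of service. There are at most $Bk/\eta$ old replicas. Since $T\ge1$, only old replicas can finish during $(t,t+1-\eta]$.

Put $g=2dBR/\eta\ge2$. At most $dBk/(\eta g)=k/(2R)$ tasks lie in more than $g$ old replicas. So at least $k/(2R)$ uncovered tasks lie in at most $g$ old replicas.

Each of these tasks shares an old replica with at most $g(d-1)$ other tasks. We can therefore select greedily at least $k/(2Rgd)$ of them, no two sharing an old replica.

A selected task is still uncovered at time $t+1-\eta$ if all its old replicas have requirements above $t+1-\eta$. By (P1), these events are independent across selected tasks, and each has probability at least $\theta^g$.

Since $4Rgd\le2g^2\le8^g$, the expected number of these events is at least $2k/R'$. By Chernoff's bound, a sum of independent indicators with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. The claim follows. ∎

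### B.2. The delay bound

Let $K=\log^*k$. We may assume $K>8$, since otherwise the bound is trivial. Fix an integer $h$ with
$$\max\{4,\kappa(x),\log^*d\}\le h\le K-3 .$$
Define $z_0=\tau_h$ and $z_{i+1}=2^{z_i^5}$. By induction,
$$\tau_{h+i}\le z_i\le\tau_{h+i+1}^{1/6}.\tag{B.1}$$
For the upper bound, the base case is $\tau_h^6\le2^{\tau_h}$, and the induction step uses $z_{i+1}^6=2^{6z_i^5}\le2^{z_i^6}$.

Let $t_0=0$ and $t_{i+1}=t_i+1-2^{-i-1}$, so that $i-1\le t_i\le i$. Apply Lemma B.1 with
$$t=t_i,\qquad\eta=2^{-i-1},\qquad B=\tau_h,\qquad R=z_i,\qquad\theta=1/\tau_{i+\kappa(x)}.$$
This choice of $\theta$ is allowed by (2.1), because $\mathbb P(T>t_{i+1})\ge\mathbb P(S>i)$. Each of $d,B,R,1/\eta,1/\theta$ is at most $z_i$. Hence
$$\log_2R'\le2z_i^4(3+\log_2z_i)\le z_i^5,$$
that is, $R'\le z_{i+1}$.

Let $I=K-h-2$. For $i\le I$, (B.1) gives $z_i^6\le\tau_{K-1}<k$. Since $U(0)=k$, applying the lemma for $i=0,\dots,I-1$ yields
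$$\mathbb P\big(A(K)\le\tau_hk,\ \ U(t_I)<k/z_I\big)\le Ke^{-k^{5/6}/4}.$$
If $U(t_I)>0$, then $W>t_I\ge K-h-3$.

Take a union bound over $h$. Outside an event of probability at most $K^2e^{-k^{5/6}/4}$, we get $W\ge K-h^*-3$, where
$$h^*=\max\{4,\kappa(x),\log^*d,\log^*(A(K)/k)\}\le4+\kappa(x)+\log^*d+A(K)/k .$$
Here the case $h^*>K-3$ is trivial. Since $K>8$, we have $K^3e^{-k^{5/6}/4}\le1$, and so
$$\mathbb E[W+A(K)/k]\ge K-\log^*d-\kappa(x)-8 .$$
Lemma A.1 with $H=K$ and $y=1$ gives the stated bound.

### B.3. Loads above capacity

By the definition of $w$, we have $\mathbb E[\min(T,\xi)]\ge w(x)\,\mathbb P(T\le\xi)$ for every constant $\xi\ge0$. By (P2), $\mathbb E[A(H)]$ is then at least $w(x)$ times the expected number of replicas finished by time $H$. Thus
$$\mathbb E[A(H)]/k\ge w(x)\,\mathbb P(W\le H)\ge w(x)-c\,\mathbb E[W]/H .$$
Lemma A.1 with $y=H/c$ gives $\overline W\ge(H/c)(1/\lambda^*-1/\lambda)$. If $\lambda>\lambda^*$, let $H\to\infty$. ∎

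## Appendix C. Proof of Theorem 3.2

In this appendix we use the original time units, and $T=X(1+S)$. Expectations and norms are conditional on $X=x$ until Section C.3, so $\mathbb E[T]\le cx$. The letter $C$ denotes constants that do not depend on $n,k,d,x$.

We use two facts about order statistics. First, let $Z$ be the $(v+1)$-th largest of at most $N$ copies of a nonnegative variable $Y$, with $Z=0$ if there are at most $v$ copies. Then
$$\mathbb E[Z^q]\le\frac N{v+1}\,\mathbb E[Y^q],\qquad\mathbb P(Z>t)\le\frac N{v+1}\,\mathbb P(Y>t).\tag{C.1}$$
Second, if $Y$ is the $q$-th largest of $N$ independent copies of $T$, then
$$\mathbb E[Y^q]\le\binom Nq(cx)^q.\tag{C.2}$$
This holds because $Y^q$ is at most the sum, over all $q$-element subsets of the copies, of their products.

Let $V_j$ be the length of stage $j$, with $V_j=0$ for skipped stages. Let $\sigma_j$ be its starting time, measured from the start of the job. Once no task is pending, all further stages have length zero.

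### C.1. Lengths of the stages

**Stage 0.** Let $T_1,\dots,T_k$ be the service times, and let $Y_0$ be the $(u_1+1)$-th largest. By (C.2) with $q=u_1+1\ge2$, together with $\binom kq\le(ek/q)^q$, we have $\|Y_0\|_2\le ecx/\varepsilon$.

The stage ends at most $Y_0$ time units after the last task starts. Until that start, all $4u_1$ servers are busy, and at least $3u_1$ of them serve tasks with $T_i\le Y_0$. Hence
$$4u_1V_0\le\sum_{i=1}^kT_i+4u_1Y_0,\qquad V_0\le\Big(1+\frac k{3u_1}\Big)Y_0.\tag{C.3}$$
Since $u_1\ge\varepsilon k/2$, we get $\|V_0\|_2\le Cx$.

**Stage 1.** Put $q=g+1$ and $N=\lceil u_1/g\rceil$. The time $Y$ needed by a group is the $q$-th largest of $2g$ copies of $T$. By (C.2), $\mathbb E[Y^q]\le(4cx)^q$.

When at most $v=\lfloor N4^{-q}\rfloor$ groups remain, the number of pending tasks is at most $gN4^{-q}\le u_14^{-g}$, so the stage is over. By (C.1),
$$\|V_1\|_2\le\|V_1\|_q\le16cx .$$

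**Later stages.** Let $g+1\le j<j'$. At time $\sigma_j$ at most $u_j$ tasks are pending, and each receives $2^j$ fresh replicas. Ignoring all other replicas, $\sigma_{j'}-\sigma_j$ is at most the $(u_{j'}+1)$-th largest of at most $u_j$ variables. Each of these variables is the minimum of $2^j$ independent copies of $T$.

Since $u_j/(u_{j'}+1)\le4^{j'-j}$, (C.1) and (C.2) with $q=2^j$ give
$$\|\sigma_{j'}-\sigma_j\|_2\le4^{(j'-j)/2^j}cx.\tag{C.4}$$
In particular, $\|V_j\|_2\le16cx$ for every $j\ge1$. Integrating the tail bound in (C.1) over $[t,\infty)$ gives, for every $t\ge0$,
$$\mathbb E[\sigma_{j'}-\sigma_j]\le t+4^{j'}cx\,\mathbb P(T>t)^{2^j-1}.\tag{C.5}$$

### C.2. The service time

If $g<d$, then $g=u_1$ and $u_{g+1}=0$. The job then ends with stage 1, and its expected service time is at most $Cx$.

Suppose that $g=d$. Put $i_0=\log^*d$, $K=\log^*k$ and $j_i=4\tau_i$. Then $2^{j_i}=\tau_{i+1}^4$ and $u_{j_K}=0$, so the job is complete by time $\sigma_{j_K}$.

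Since $d\le\tau_{i_0}\le2^d$, we have $d+1\le j_{i_0}\le2\cdot2^{d+1}$. By (C.4) and the bounds for stages 0 and 1, $\mathbb E[\sigma_{j_{i_0}}]\le Cx$.

For every $i\ge i_0$ we have $j_{i+1}\le2^{j_i}$, so (C.4) gives
$$\mathbb E[\sigma_{j_{i+1}}-\sigma_{j_i}]\le4cx .$$
We use this bound only for $i<\kappa(x)$.

For $i\ge\max\{i_0,\kappa(x)\}$, put $t=x(1+2^{\kappa(x)-i})$ and $\tau=\tau_{i+1}\ge4$. By (2.1), $\mathbb P(T\le t)\ge1/\tau$. The last term in (C.5), with $j=j_i$ and $j'=j_{i+1}$, is then at most
$$cx\,4^{4\tau}e^{-(\tau^4-1)/\tau}\le cx\,e^{6\tau-\tau^3+1}\le cx\,e^{-\tau}.$$
Thus
$$\mathbb E[\sigma_{j_{i+1}}-\sigma_{j_i}]\le x\big(1+2^{\kappa(x)-i}+ce^{-\tau_{i+1}}\big).$$

Summing over $i_0\le i<K$, the expected service time is at most $x(K-i_0)+Cx\kappa(x)$. Its average over $x$ is at most $\log^*k-\log^*d+C$.

### C.3. The waiting time

Expectations are now unconditional. The reservation in stage $j$ is at most $2^{3-j}\varepsilon k$. With $M=\varepsilon^{-1/2}$, we have
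$$u_1Y_0\le\sum_{i=1}^k(T_i-M)^++u_1M .$$
Combining this with (C.3) and the bound $\mathbb E[V_j]\le16c$ for $j\ge1$ gives
$$M_0/k\le\mathbb E[T]+4\,\mathbb E\big[(T-\varepsilon^{-1/2})^+\big]+4\sqrt\varepsilon+128c\varepsilon .$$
The right side tends to $\mathbb E[T]$ as $\varepsilon\to0$. Also, by Minkowski's inequality,
$$M_1\le\sum_{j\ge0}2^{3-j}\varepsilon k\,\mathbb E\big[(V_0+\dots+V_j)^2\big]\le Ck\,\mathbb E[X^2].$$

Apply Lemma A.2 with $N=n$ and $b=4u_1\le4\varepsilon n$. For small $\varepsilon$, the denominator is at least $n(1-\lambda\mathbb E[T])/2$, while $\nu M_1\le Cn$. The mean waiting time is therefore bounded by a constant. ∎

## Appendix D. Proof of Theorem 3.3

The lower bound is Theorem 3.1. For the upper bound, choose $\delta>0$ with $(1+\delta)\lambda<\lambda^*$.

For $s\ge s_0>c$, Markov's inequality gives
$$R_x(s)\ge R_x(s_0)F_x(s_0)\ge R_x(s_0)(1-c/s_0).$$
The function $R_x$ is right-continuous. So, for a large integer $s_0$, we can choose a measurable rational timeout $s(x)\le s_0$ with $R_x(s(x))\le(1+\delta)w(x)$. In particular, $F_x(s(x))\ge1/((1+\delta)c)$.

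Replace each replica by a sequence of replicas with the same support, run on one server. Each is cancelled if it has not finished after $x(1+s(x))$ time units. The sequence behaves as a single replica with service time $x(1+S')$, where
$$\mathbb E[1+S'\mid X=x]=R_x(s(x))\le(1+\delta)c,$$
$$\mathbb P(S'\le s\mid X=x)\ge\min\{F_x(s),F_x(s(x))\}.$$
Thus $S'$ satisfies Assumption 2.1(i) and the first inequality in (2.1), after increasing $\kappa$ by a constant. Moreover, $\lambda\mathbb E[X(1+S')]<1$. Theorem 3.2 now gives the upper bound for $k\ge1/\varepsilon$, with a suitable fixed $\varepsilon$.

For $k<1/\varepsilon$, run the tasks of each job one after another on a single server, with the same timeouts. The variable $1+S'$ is at most $1+s_0$ times a geometric variable with bounded mean. So the service time of a job has a bounded second moment, and Lemma A.2 with $b=1$ gives a bounded mean delay. ∎

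## Appendix E. Proof of Theorem 4.1

We use the units and notation of Appendix A.

**Part (i).** Fix a small $\gamma>0$, and define for $r\ge1$
$$f(r)=1-\frac1\mu\log\Big(1+\gamma-\frac1r\Big).$$
This function is convex and decreasing. Put $y=-f'(r^*)$ and $H=f(r^*)+y/\lambda>0$.

Let $G$ be the event that, for every $N\ge k$, the empirical distribution function of the first $N$ terms of the sequence in (P3) is everywhere at most $F+\gamma$. Its probability depends only on $k$ and $\gamma$, and tends to $1$ by the Glivenko–Cantelli theorem.

Let $N$ be the number of replicas that have received at least one unit of service by time $H$. If $W\le H$, at least $k$ of them have slowdowns at most $W-1$. On $G\cap\{W\le H\}$ we therefore have $k/N\le F(W-1)+\gamma$, and so
$$W\ge f(N/k)\ge f(r^*)-y(N/k-r^*).$$
Since $r^*+1/\mu=1/\lambda$, it follows that on $G$
$$W+y\Big(\frac Nk+\frac1\mu\Big)\mathbf 1\{W\le H\}\ge H .$$

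Exponential slowdowns satisfy $\mathbb E[(\min(T,\xi)-1)^+]=\mathbb P(T\le\xi)/\mu$ for every constant $\xi$. By (P2),
$$\mathbb E[A(H)]\ge\mathbb E[N]+\frac k\mu\,\mathbb P(W\le H).$$
Hence $\mathbb E[W+yA(H)/k]\ge H\,\mathbb P(G)$. Lemma A.1 gives $\liminf_nW_n^*\ge f(r^*)$, and $f(r^*)\to D(\lambda)$ as $\gamma\to0$.

**Part (ii).** Fix $\eta\in(0,1)$ and $B\ge1$, and let $t_i=1+i(1-\eta)$. Almost surely $U(t_0)=k$.

Apply Lemma B.1 at the times $t_0,\dots,t_{m-2}$ with $\theta=e^{-\mu m}$. The resulting sequence is
$$R_0=1,\qquad R_{i+1}=e^{CdR_i},\qquad C=(2B/\eta)\log(8/\theta).$$
The numbers $y_i=dR_i$ satisfy $y_0=o(\log^{(m-1)}k)$ and $y_{i+1}\le e^{(C+1)y_i}$. By induction, $y_i=o(\log^{(m-1-i)}k)$ for $i\le m-1$, where $\log^{(0)}k=k$. In particular $R_{m-1}=o(k)$, and
$$\mathbb P\big(W\le t_{m-1},\ A(m)\le Bk\big)\le m\,e^{-k/(4R_{m-1})}\to0$$
uniformly over policies and jobs.

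Outside this event, $W+(m/B)A(m)/k\ge m(1-\eta)$. Lemma A.1 gives
$$\liminf_nW_n^*\ge m(1-\eta)-\frac m{\lambda B}.$$
Let $B\to\infty$ and $\eta\to0$. ∎

## Appendix F. Proof of Theorem 4.2

The parameters $m,r,s,\varepsilon$ are fixed as in Section 4.2. Note that $d\to\infty$.

### F.1. The checks

**Lemma F.1.** For all sufficiently large $d$ and all $k\ge d$, there are $\Delta$ partitions of the tasks, each into $\lceil k/d\rceil$ blocks of size at most $d$, with the following property. Every set $Z$ of at most $k/d^4$ tasks meets at least $(1-p/4)\Delta|Z|$ blocks, where blocks of different partitions are counted separately.

*Proof.* Take $\Delta$ independent uniform relabelings of one such partition, and put $\alpha=p/4$. Fix a set $Z$ of size $a=zk$, where $0<z\le d^{-4}$.

Reveal the positions of the elements of $Z$ one at a time, in each partition. The conditional probability that an element lands in a block already containing an element of $Z$ is at most
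$$\frac{ad}{k-a}\le2dz\le z^{1/2}.$$
The property fails for $Z$ only if more than $\alpha\Delta a$ of the $\Delta a$ placements do so. This has probability at most $2^{\Delta a}z^{\alpha\Delta a/2}$.

For large $d$ we have $2\le z^{-\alpha/4}$ and $\alpha\Delta\ge8$. There are at most $(e/z)^a$ sets of size $a$, so the probability that one of them fails is at most
$$\big(ez^{\alpha\Delta/4-1}\big)^a\le(ez)^a\le4^{-a}.$$
The sum over $a\ge1$ is less than $1$. ∎

### F.2. One attempt

There are at most $rk$ bulk replicas and at most $\Delta\lceil k/d\rceil\le2\varepsilon k$ checks. By the abort rule, the number of servers used at time $t$ of an attempt, in units of the task size, is at most
$$\beta(t)=k\big[r\,\mathbb P(1+S>t)\,\mathbf 1\{t<1+s\}+3\varepsilon\,\mathbf 1\{t<L\}\big].$$
This function is nonincreasing, and its integral is $k\omega$.

**Lemma F.2.** The failure probability $\phi_n$ of an attempt does not depend on the task size, and $\phi_n\to0$.

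*Proof.* The first statement follows from scaling. The probability of an abort tends to zero by the Glivenko–Cantelli theorem, so we may analyze the attempt without the abort rule.

*Bulk.* Call a group of size $g$ *bad* if fewer than $g$ of its replicas finish. Group sizes are at least $\lfloor d/2\rfloor$, and $rF(s)>1$. By Hoeffding's inequality, a group is bad with probability at most $e^{-c_1d}$, for some $c_1>0$ and all large $d$. By Markov's inequality, at most $k/d^4$ tasks lie in bad groups, except with probability $d^4e^{-c_1d}\to0$.

*Repair.* Let $v_i$ be the number of exposed tasks without a finished plain replica at time $i(1+\varepsilon)$. Define
$$z_1=p\Delta/16,\qquad z_{i+1}=p\varepsilon e^{z_i}/2 .$$
Since $z_1/\log^{(m)}k\to\infty$, induction gives $z_i/\log^{(m-i+1)}k\to\infty$ for $i\le m$.

Each check finishes with probability $p$, so Chernoff's bound gives $\mathbb E[v_1]\le ke^{-2z_1}$. Suppose that $v_i\le ke^{-z_i}$. For large $n$, each remaining exposed task then receives at least $\varepsilon e^{z_i}$ plain replicas. The conditional expectation of $v_{i+1}$ is thus at most $ke^{-2z_{i+1}}$.

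By Markov's inequality at each step, $v_m\le ke^{-z_m}$ except with probability $\sum_{i\le m}e^{-z_i}\to0$. Since $z_m/\log k\to\infty$, this means $v_m=0$ for large $n$.

*Decoding.* Suppose that at most $k/d^4$ tasks lie in bad groups and that $v_m=0$. Match the tasks of the other groups to bulk replicas of their own group. Match the exposed tasks in bad groups to their own plain replicas.

Let $Z$ be any subset of the remaining tasks. For each check $\chi$ whose support meets $Z$, let $e_\chi$ be the size of the intersection. Lemma F.1 and the definition of exposure give
$$\sum_{\chi}(e_\chi-1)\le\frac p4\Delta|Z|,\qquad\sum_{\chi\text{ finished}}e_\chi\ge\frac p2\Delta|Z| .$$
Hence at least $p\Delta|Z|/4\ge|Z|$ finished checks meet $Z$. By Hall's theorem, the remaining tasks can be matched to finished checks, and the job is complete. ∎

### F.3. Scheduling the attempts

By (4.1), we can choose $\delta>0$ with $(1+\delta)^2\lambda\omega<1-\delta$. Fix a large integer $I$, and put $x_0=I\delta$.

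**Jobs of size at most $x_0$.** For $i\le I$, class $i$ consists of the jobs with size in $((i-1)\delta,i\delta]$. Let $\pi_i$ be its probability, and ignore classes with $\pi_i=0$.

Class $i$ has launch slots spaced
$$h_i=\frac1{(1+\delta)\nu\pi_i}$$
apart, with at most one attempt per slot. Since $\nu=\lambda n/k\to\infty$, we have $h_i\to0$.

Because $\beta$ is nonincreasing, the number of servers used by class $i$ at any time is at most
$$\sum_{l\ge0}\beta\Big(\frac{lh_i}{i\delta}\Big)\le\beta(0)+\frac{i\delta\,k\omega}{h_i}=\beta(0)+(1+\delta)\lambda\omega n\,\pi_i\,i\delta .$$
Now $\sum_i\pi_i\,i\delta\le1+\delta$ and $I\beta(0)=o(n)$. For large $n$, all classes together therefore use at most $(1-\delta)n$ servers at all times.

Put $\ell_i=\lceil Li\delta/h_i\rceil$. If the attempt launched in slot $l$ fails, slot $l+\ell_i$ is *closed* to new jobs and is used for the retry. If slot $l$ carries no attempt, close slot $l+\ell_i$ with probability $\phi_n$, using an independent coin. Treat the first $\ell_i$ slots in the same way. Slots are then closed independently with probability $\phi_n$, independently of the arrivals. New jobs take the open slots in order of arrival.

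The wait for a first attempt is at most the sojourn time in an M/G/1 queue with arrival rate $\nu\pi_i$, whose service time is $h_i$ times a geometric variable with mean $1/(1-\phi_n)$. The load of this queue tends to $1/(1+\delta)<1$. By the Pollaczek–Khinchine formula, its mean sojourn time is $O(h_i)\to0$.

Retries add an expected time of $\ell_ih_i\phi_n/(1-\phi_n)\to0$. The successful attempt of a job of size $x$ takes at most $Lx$.

**Jobs of size above $x_0$.** These use the remaining $\lfloor\delta n\rfloor$ servers, as in Lemma A.2. Each reserves $b=\lceil\beta(0)\rceil$ servers and repeats attempts until one succeeds. A job of size $x$ has expected service time at most $Lx/(1-\phi_n)$.

Choose $I$ so large that $\lambda(r+3\varepsilon)L\,\mathbb E[X;X>x_0]<\delta/2$. Since $b/k\to r+3\varepsilon$ and $b=o(n)$, Lemma A.2 bounds the limit superior of the mean waiting time of these jobs by
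$$\zeta(x_0)=\frac{\lambda(r+3\varepsilon)L^2}{\delta}\,\mathbb E[X^2;X>x_0].$$

**Conclusion.** There are finitely many classes and $\mathbb E[X]=1$, so
$$\limsup_nW_n^*\le L+\zeta(x_0).$$
Let $x_0\to\infty$, then $\varepsilon\to0$, and finally $r\uparrow r^*$. Then $\zeta(x_0)\to0$ and $L\to\max\{m,D(\lambda)\}$. ∎
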